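\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\subtitle}[1]{\medskip\noindent\textbf{\textit{#1}}~}

\title{When Is a Transformer Layer an Exact Descent Step?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does the forward pass of a Transformer descend an energy function? Yang, Huang and Wipf gave a partial answer for a layer made of softmax self-attention, a linear map and a ReLU: with symmetric weights, descent holds outside an exceptional region. We remove this region and determine exactly when that is possible. Our energy places the feed-forward potential inside the attention exponential. This changes only the key reweighting already present in their softmax, and with suitably tied weights it gives descent at every state and convergence of the forward pass. We then prove a converse. In any dimension $d\ge2$, consider all invertible weights, symmetric or not, whose feed-forward matrix has spectral radius below one, and all reweightings whose logarithm is a polynomial. Every such layer outside our family has a periodic orbit for some input, and hence admits no energy of any kind. The descent guarantee extends to two-layer feed-forward networks and to multiple heads.
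\end{abstract}

\section{Introduction}

A deep network is easier to interpret when its layers are the iterations of an algorithm that minimizes a known function. Yang, Huang and Wipf \cite{yhw} brought this view to the Transformer \cite{vaswani}. They assigned one energy to self-attention and another to the feed-forward network (FFN), and treated a layer as an inexact proximal gradient step on the sum. Their main result \cite[Theorem 5.1]{yhw} guarantees descent when the current state satisfies two inequalities. It makes no claim at the other states, does not give convergence, and applies to Transformers only with symmetric weights.

We ask which of these restrictions come from the analysis and which are properties of the layer. Our contributions are as follows.
\begin{itemize}
\item After the background in Section~\ref{sec:background}, Section~\ref{sec:energy} constructs one energy that a complete layer decreases at \emph{every} state, with no small step size (Theorem~\ref{thm:descent}). It accommodates residual connections, masks and nonlinear FFNs, and has a multi-head version (Theorem~\ref{thm:heads}).
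\item Section~\ref{sec:classify} returns to the layer of \cite{yhw}. Under an explicit matching condition, every forward pass converges, with a bound on the steps that does not depend on the number of tokens or the dimension (Theorem~\ref{thm:converge}).
\item Our main result, Theorem~\ref{thm:main}, shows that this condition is necessary as well as sufficient for an energy to exist on all inputs. For this layer, it settles the question about asymmetric weights left open in \cite{yhw}. It also shows that no choice of energy removes the exceptional region if the reweighting of \cite{yhw}, or the canonical softmax, is kept.
\end{itemize}
Section~\ref{sec:example} gives a small example. The proofs are in the appendices.

\section{Background on Unfolded Transformer Layers}\label{sec:background}

\subsection{Formulation}

Let $Y\in\R^{n\times d}$ hold the token representations and $B\in\R^{n\times d}$ the input. Their rows, written as column vectors, are $y_i$ and $b_i$. We study the layer
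\begin{equation}\label{eq:layer}
Y^+=\ReLU\Big[(1-\alpha)Y+\alpha\big(\softmax_\beta(YW_aY^\top)\,YW_f+B\big)\Big],\qquad \alpha\in(0,1],
\end{equation}
on the nonnegative orthant. With $W=W_a$ and $V=W_f^\top$, it reads
\[
y_i^+=\ReLU\big[(1-\alpha)y_i+\alpha(Vm_i+b_i)\big],\qquad
m_i=\sum_jP_{ij}y_j,\qquad
P_{ij}=\frac{\beta_je^{y_i^\top Wy_j}}{\sum_k\beta_ke^{y_i^\top Wy_k}}.
\]
The \emph{reweighting} is computed token by token, as $\beta_j=e^{-g(y_j,b_j)}$. The canonical softmax has $g=0$, and \cite{yhw} uses $g=\frac12y^\top Wy$.

The final layer of \cite{yhw} has $\alpha=1$ and $W_a\succ0$, and its convexity and step size assumptions give $0\prec W_f\prec I$. The term $B$ is the input injection of \cite[Section 6 and Appendix F.4]{yhw}. Without it that regime is degenerate: $\max_i\|y_i\|$ shrinks by a factor $1-\alpha+\alpha\|W_f\|$ per layer, so all tokens collapse to zero.

An \emph{energy} for the input $B$ is any real function $E$ such that $E(Y^+)<E(Y)$ whenever $Y^+\ne Y$. It may depend on $B$ and need not be continuous. A \emph{cycle} is a periodic orbit that is not a fixed point. A cycle rules out every energy. Throughout, $\Delta_i=y_i^+-y_i$.

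\subsection{Related Work and What It Leaves Open}

\subtitle{Energies for Self-Attention Alone}
Cross-attention is a concave-convex step on a Hopfield energy \cite{ramsauer}, and this survives composition with the gradient of a convex function \cite{santos}. In both works the keys are fixed. The self-attention step of \cite{yhw} is Gaussian blurring mean shift, whose convergence is studied in \cite{yamasaki}. In continuous time, symmetric self-attention is a gradient flow after Sinkhorn normalization \cite{sander}, or in a metric weighted by the softmax denominators \cite{glpr}. Multi-head versions assume orthogonal heads \cite{tomihari}, or omit the normalization or share it across heads \cite{pendharkar}. These self-attention results do not include an FFN.

\subtitle{Energies for Complete Layers}
The Energy Transformer \cite{hoover} descends a sum of two energies in continuous time, using an additional transposed attention term. The perceptron energy of \cite{alvarez} is also additive and continuous in time, and is developed mainly for unnormalized attention. Other work reads a layer as a splitting scheme \cite{zimin}, uses a separate energy for each token and sublayer \cite{xu}, or imposes descent as a training constraint \cite{porras}. We know of no earlier guarantee of descent at every state for a discrete layer that combines softmax self-attention with a general convex-potential FFN and input injection.

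\subtitle{Obstructions}
Periodic orbits have been constructed for attention flows whose value matrix has non-real eigenvalues \cite{mireles}, and oscillatory phases have been observed in trained looped Transformers \cite{kim}. These are examples. They do not say which layers have an energy.

\subsection{Remaining Challenges}

\begin{enumerate}
\item \textit{Incompatible Metrics}: Self-attention is a gradient step in which each token is scaled by its own softmax denominator. The FFN step has no such scaling, so the two steps do not combine into a step on the sum of their energies.
\item \textit{Convergence}: The states excluded in \cite{yhw} include those near the minimizer, which is where a convergence proof is needed.
\item \textit{Necessity}: The failure of one energy says nothing about others. A converse must exclude all energies, for every layer outside the proposed family.
\end{enumerate}

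\section{A Single Energy for Self-Attention and the FFN}\label{sec:energy}

\subsection{Exact Descent for a General Layer}

Let $\psi:\R^d\to(-\infty,\infty]$ be closed, proper and convex, and let $Q\succeq0$ be such that $\psi(y)-\frac12y^\top Qy$ is convex. The FFN is any map $F$ with $F(x)\in\arg\max_y\{x^\top y-\psi(y)\}$ for all $x$. Take symmetric matrices $W,R$, vectors $c_i$, and a symmetric mask $A\in[0,\infty)^{n\times n}$ with no zero row. Put
\[
g_i(y)=\psi(y)-\tfrac12y^\top Ry-c_i^\top y,\qquad S=Q+R,
\]
and consider the layer
\begin{equation}\label{eq:general}
y_i^+=F(Ry_i+Wm_i+c_i),\qquad m_i=\sum_jP_{ij}y_j,\qquad P_{ij}\propto A_{ij}\,e^{y_i^\top Wy_j-g_j(y_j)},
\end{equation}
where each row of $P$ sums to one. Our energy is
\begin{equation}\label{eq:energy}
E(Y)=-\log\sum_{i,j}A_{ij}\exp\big\{y_i^\top Wy_j-g_i(y_i)-g_j(y_j)\big\}.
\end{equation}
Let $\nu_{ij}$ be the share of the term $(i,j)$ in this sum, and let $\nu_i=\sum_j\nu_{ij}>0$. Since $g_i$ sits in the exponent, its gradient is scaled by the same factor $\nu_i$ as the attention term. This resolves Challenge 1.

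\begin{theorem}\label{thm:descent}
Let $M\succeq0$, and suppose that either
\begin{itemize}
\item[(a)] $S+W\succeq M$ and $S-W\succeq M$, or
\item[(b)] $S\succeq M$, and $W$ and $A$ are positive semidefinite.
\end{itemize}
Then at every $Y$ whose rows lie in the domain of $\psi$, the layer \eqref{eq:general} satisfies
\[
E(Y^+)\le E(Y)-\sum_i\nu_i\,\Delta_i^\top M\Delta_i .
\]
\end{theorem}

The proof uses Jensen's inequality as in the EM interpretation of mean shift \cite{carreira}, and represents the FFN by a convex conjugate as in \cite{santos}. Case (b) includes full attention, $A_{ij}=1$, and puts no bound on the size of $W$.

\begin{remark}\label{rem:instances}
With full attention and $W\succeq0$, the theorem gives strict descent away from fixed points in each of the following cases.
\begin{enumerate}
\item For $\psi=\frac12\|y\|^2$, $W=I$, $R=0$ and $c_i=0$, the layer is exactly the attention step of \cite[Theorem 3.1]{yhw}, with the same $\beta$.
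\item For any $W_a\succeq0$ and $W_f\succ0$, use the value matrix $W_v=W_aW_f^{-1}$ in
\[
Y^+=\ReLU\Big[\big((1-\alpha)Y+\alpha\softmax_\beta(YW_aY^\top)YW_v\big)W_f+B\Big].
\]
Here $\psi=\|y\|^2/(2\alpha)$ on the orthant, $R=(1-\alpha)W_f/\alpha$ and $c_i=b_i/\alpha$. So every weight pair of \cite{yhw} gives exact descent once this value matrix and our $\beta$ are used.
\item A residual two-layer FFN $F(x)=x+U^\top\sigma(Ux+u)$, with $\sigma$ nondecreasing and $1$-Lipschitz, is the gradient of a convex function. Take its conjugate as $\psi$, so that $Q=(1+\|U\|^2)^{-1}I$. The choice $R=I$ gives the usual residual connection around attention.
\end{enumerate}
\end{remark}

\subsection{Extension to Multiple Heads}

Let $W_1,\dots,W_H\succeq0$, with full attention. Each head has its own softmax and its own positive reweighting vector $\beta^h$, which is now carried from layer to layer. Define
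\[
f_h(x)=\frac{\sum_j\beta_j^he^{x^\top W_hy_j}}{\big(\sum_{j,k}\beta_j^h\beta_k^he^{y_j^\top W_hy_k}\big)^{1/2}},\qquad
E_H(Y,\beta)=-2\log\sum_ie^{-g_i(y_i)}\prod_hf_h(y_i).
\]
Let $m_i^h$ be row $i$ of $\softmax_{\beta^h}(YW_hY^\top)Y$. A layer updates the tokens, and then the reweightings in the order $h=1,\dots,H$:
\begin{equation}\label{eq:heads}
y_i^+=F\Big(Ry_i+\sum_hW_hm_i^h+c_i\Big),\qquad
\beta_j^{h+}=e^{-g_j(y_j^+)}\prod_{k<h}f_k^+(y_j^+)\prod_{k>h}f_k(y_j^+).
\end{equation}
Here $f_k^+$ is formed from $Y^+$ and $\beta^{k+}$. The second update is a sweep of the higher-order power method \cite{hopm} in the feature spaces of the heads.

\begin{theorem}\label{thm:heads}
If $S\succeq0$, the layer \eqref{eq:heads} satisfies $E_H(Y^+,\beta^+)\le E_H(Y,\beta)-\sum_i\nu_i\Delta_i^\top S\Delta_i$ whenever the rows of $Y$ lie in the domain of $\psi$. Here $\nu_i$ is the share of term $i$ in the sum defining $E_H(Y,\beta)$.
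\end{theorem}

For $H=1$ and $\beta_j=e^{-g_j(y_j)}$, we recover \eqref{eq:general} and \eqref{eq:energy}.

\section{Characterizing the Layers That Descend an Energy}\label{sec:classify}

Call the layer \eqref{eq:layer} \emph{matched} if, for some positive diagonal matrix $D$ and some function $g_0$,
\begin{equation}\label{eq:matched}
W_a=W_a^\top,\qquad W_f=W_aD,\qquad g(y,b)=\tfrac12\|y-b\|_D^2+g_0(b),
\end{equation}
where $\|y\|_D^2=y^\top D^{-1}y$. The matrix $W_a$ may be indefinite. Let $\rho$ be the spectral radius of $W_f$.

\subsection{Convergence of Matched Layers}

\begin{theorem}\label{thm:converge}
Let \eqref{eq:layer} be matched, with $\rho<1$, and put $\eta=2/\alpha-1-\rho>0$. For every input, the function
\[
E(Y)=-\log\sum_{i,j}\beta_i\beta_je^{y_i^\top W_ay_j}
\]
satisfies $E(Y^+)\le E(Y)-\eta\sum_i\nu_i\|\Delta_i\|_D^2$ at every $Y\ge0$. Every forward pass has finite length and converges to a stationary point of $E$ on the orthant. Moreover,
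\[
\sum_{t\ge0}\sum_i\nu_i^{(t)}\big\|y_i^{(t+1)}-y_i^{(t)}\big\|_D^2\le\frac{6r^2}{\eta},\qquad
r=\max_i\max\Big\{\|y_i^{(0)}\|_D,\frac{\|b_i\|_D}{1-\rho}\Big\}.
\]
\end{theorem}

This resolves Challenge 2. The proof also shows that a matched layer is exactly a preconditioned projected gradient step:
\begin{equation}\label{eq:pgd}
y_i^+=\ReLU\Big[y_i-\frac{\alpha}{2\nu_i}D\,\nabla_{y_i}E(Y)\Big].
\end{equation}

\subsection{Necessity of the Matching Condition}

We now turn to Challenge 3. No symmetry or sign condition is assumed.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $d\ge2$, $\alpha\in(0,1]$, a polynomial $g$, and invertible matrices $W_a,W_f$ with $\rho<1$. The following are equivalent for the layer \eqref{eq:layer}.
\begin{itemize}
\item[(i)] For every $n$ and $B$, there is an energy.
\item[(ii)] For every $n$ and $B$, every forward pass converges.
\item[(iii)] For every $n$ and $B$, there is no cycle.
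\item[(iv)] The layer is matched.
\end{itemize}
\end{theorem}

The main work is to build a cycle in an arbitrary unmatched layer. We place one or two light tokens, called probes, in a heavy background that is at rest. One probe forces the relation between $W_a$ and $W_f$. Two probes can each be made neutrally stable in a direction of our choice. If their influences on each other have opposite signs, they oscillate. Requiring the signs to agree for all directions yields a polynomial identity, whose only solutions are \eqref{eq:matched}.

\begin{corollary}\label{cor:source}
Under the assumptions of Theorem~\ref{thm:main}, if $g$ does not depend on $b$, some input has a cycle. This includes the canonical softmax and the reweighting of \cite{yhw}.
\end{corollary}

Indeed, the function $g$ in \eqref{eq:matched} contains the cross term $-b^\top D^{-1}y$.

\begin{remark}
Small steps do not help. The alternating scheme of \cite{yhw} with FFN energy $\frac12\|Y-X\|_{\mathcal F}^2$ and any step sizes $\alpha_1,\alpha_2\in(0,1)$ is
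\[
Y^+=\ReLU\big[(1-\alpha_2)\big((1-\alpha_1)Y+\alpha_1PY\big)+\alpha_2X\big].
\]
This is \eqref{eq:layer} with $\alpha=\alpha_2+\alpha_1(1-\alpha_2)$, $W_f=(1-\alpha_2/\alpha)I$ and $B=\alpha_2X/\alpha$. Hence Corollary~\ref{cor:source} applies.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} answers Challenge 4 of \cite{yhw} for this layer. The attention matrix must be symmetric. The FFN matrix may be asymmetric, but only through the diagonal factor $D$, which a rescaling of coordinates removes.
\end{remark}

\section{A Worked Example}\label{sec:example}

Two tokens can already produce a cycle with positive definite weights. Take $\alpha=1$, $g=0$, $W_a=I$, and
\[
W_f=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad b_1=L(0,-10),\qquad b_2=L(-1,17/4).
\]
First replace the softmax by a hard maximum. The token $y_2=L(3,10)$ attends to itself and stays fixed. At $y_1=L(4,0)$, the first token attends to itself because $16>12$, and moves to $L(2,0)$. There it attends to $y_2$ because $4<6$, and returns to $L(4,0)$.

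Near these two states the hard layer contracts the norm $\max_i\|y_i\|$ of differences by $3/4$. In the coordinates $Y/L$, the softmax layer converges to it there in $C^1$ as $L\to\infty$. So the softmax layer has an attracting cycle of period two for all large $L$.

\section{Conclusion}

Softmax self-attention and an FFN share an exact energy when the keys are reweighted by the FFN potential and the weights are tied. For the layer of \cite{yhw}, within the scope of Theorem~\ref{thm:main}, both requirements are unavoidable.

The converse is a worst-case statement. Its cycles use at most $2d+6$ distinct tokens, but these may have large norms and be repeated many times, so an unmatched layer may still converge on typical data. We do not classify singular weights, $d=1$, $\rho\ge1$ or causal masks, and we have not tested how the new reweighting affects accuracy.

\begin{thebibliography}{99}\small
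\bibitem{alvarez} A. \'Alvarez-L\'opez, B. Geshkovski, D. Ruiz-Balet. Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366, 2026.
\bibitem{abs} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137, 2013.
\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bdl} J. Bolte, A. Daniilidis, A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17, 2007.
\bibitem{carreira} M. \'A. Carreira-Perpi\~n\'an. Gaussian mean-shift is an EM algorithm. \emph{IEEE TPAMI} 29, 2007.
\bibitem{hopm} L. De Lathauwer, B. De Moor, J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
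\bibitem{glpr} B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. \emph{Bull. AMS} 62, 2025.
\bibitem{hoover} B. Hoover et al. Energy Transformer. NeurIPS, 2023.
\bibitem{kim} G. Kim. Dynamical phase selection controls compute scaling in looped transformers. arXiv:2608.26556, 2026.
\bibitem{kuznetsov} Y. A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}. Springer, 2004.
\bibitem{mireles} J. D. Mireles James. From low-dimensional chaos to high-dimensional dynamics in self-attention systems. arXiv:2611.29951, 2026.
\bibitem{pendharkar} A. Pendharkar. Gradient flow structure and quantitative dynamics of multi-head self-attention. arXiv:2605.04279, 2026.
\bibitem{porras} J. Porras-Valenzuela, S. Hadou, A. Ribeiro. A constrained optimization perspective of unrolled Transformers. arXiv:2601.17257, 2026.
\bibitem{ramsauer} H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.
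\bibitem{sander} M. Sander, P. Ablin, M. Blondel, G. Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. AISTATS, 2022.
\bibitem{santos} S. Santos, V. Niculae, D. McNamee, A. Martins. Hopfield-Fenchel-Young networks: a unified framework for associative memory retrieval. arXiv preprint, 2024.
\bibitem{tomihari} A. Tomihari, R. Karakida. Recurrent self-attention dynamics: an energy-agnostic perspective from Jacobians. NeurIPS, 2025.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem{xu} J. Xu, C. Couturier, V. R\"uhle, S. Rajmohan, J. Hensman. Revisiting Transformer layer parameterization through causal energy minimization. arXiv:2605.07588, 2026.
\bibitem{yamasaki} R. Yamasaki, T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.
\bibitem{yhw} Y. Yang, Z. Huang, D. Wipf. Transformers from an optimization perspective. NeurIPS, 2022. arXiv:2205.13891.
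\bibitem{zimin} A. Zimin, Y. Polyanskiy, P. Rigollet. YuriiFormer: a suite of Nesterov-accelerated Transformers. arXiv:2601.23236, 2026.
\end{thebibliography}

\appendix

\section{Technical Background}

We use two published results.

\begin{proposition}[{\cite[Theorem 2.9]{abs} with \cite[Theorem 3.1]{bdl}}]\label{prop:kl}
Let $f$ be a real-analytic function plus the indicator of the closed orthant, and let $(x_t)$ be a bounded sequence in the orthant. Suppose there are $a,b>0$ such that, for all $t$,
\[
f(x_{t+1})\le f(x_t)-a\|x_{t+1}-x_t\|^2,\qquad \operatorname{dist}(0,\partial f(x_{t+1}))\le b\|x_{t+1}-x_t\|.
\]
Then $(x_t)$ has finite length and converges to a stationary point of $f$.
\end{proposition}

\begin{proposition}[{\cite[Section 2.2 and Proposition 2.6.1]{bcr}}]\label{prop:sa}
The minimum of a polynomial in $(L,p)$ over $p$ in a compact semialgebraic set is a semialgebraic function of $L$. For large $L$, a semialgebraic function has constant sign and is bounded in absolute value by a power of $L$.
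\end{proposition}

The next lemma is a form of the classical bifurcation at a root of unity (see \cite{kuznetsov}). We include a proof because we assume nothing about the nonlinear terms.

\begin{lemma}\label{lem:resonance}
Let $T_s$, for $s\in\R^2$ near $s_0$, be a smooth family of maps with a smooth family of fixed points. Suppose the Jacobian at the fixed point has simple non-real eigenvalues $\zeta(s),\overline{\zeta(s)}$, and its other eigenvalues lie in the open unit disc. If $\zeta(s_0)^q=1$ for an integer $q\ge1$ and $s\mapsto\zeta(s)\in\mathbb C$ has invertible derivative at $s_0$, then some $T_s$ has a cycle, arbitrarily close to the fixed point.
\end{lemma}
\begin{proof}
After an affine change of coordinates depending smoothly on $s$, the fixed point is $0\in\mathbb C\times\R^k$ and the Jacobian is $\zeta(s)\oplus J'(s)$, where $J'(s)$ has spectral radius below one. The function
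\[
\Phi(r,s,w)=r^{-1}\big[T_s^q(r,rw)-(r,rw)\big],\qquad r\in\R,\ w\in\R^k,
\]
extends smoothly to $r=0$ with value $\big(\zeta(s)^q-1,\,(J'(s)^q-I)w\big)$. It vanishes at $(0,s_0,0)$, where its derivative in $(s,w)$ is invertible. So it has a zero $(s(r),w(r))\to(s_0,0)$ for all small $r$. For small $r\ne0$ the periodic point $(r,rw)$ is not fixed, since $r^{-1}[T_s(r,rw)-(r,rw)]\to(\zeta(s_0)-1,0)\neq0$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
If $(p^\top Gq)(p^\top G'q)\ge0$ for all vectors $p,q$, then the matrices $G,G'$ are linearly dependent.
\end{lemma}
\begin{proof}
Assume $G\neq0$. Two linear forms with nonnegative product are linearly dependent. Hence $G'q=k(q)Gq$ when $Gq\ne0$, and $G'^\top p=k'(p)G^\top p$ when $G^\top p\ne0$, for some scalars $k(q),k'(p)$. If $p^\top Gq\ne0$, then $k(q)=k'(p)$. Any two vectors $q$ outside $\ker G$ admit a common such $p$, so $k$ is constant. By density, $G'=kG$.
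\end{proof}

\section{Proofs of Section \ref{sec:energy} Results}

Let $y^+=F(x)$ with $x=Ry+u+c_i$, where $u$ is any vector, and put $\Delta=y^+-y$. Then $x\in\partial\psi(y^+)$, so $\psi(y)\ge\psi(y^+)-x^\top\Delta+\frac12\Delta^\top Q\Delta$. Also
\[
g_i(y^+)-g_i(y)=\psi(y^+)-\psi(y)-(Ry+c_i)^\top\Delta-\tfrac12\Delta^\top R\Delta.
\]
Together these give
\begin{equation}\label{eq:token}
u^\top\Delta-g_i(y^+)+g_i(y)\ge\tfrac12\Delta^\top S\Delta .
\end{equation}

\subsection{The Proof of Theorem \ref{thm:descent}}

Let $\delta_{ij}$ be the change, from $Y$ to $Y^+$, of the exponent with index $(i,j)$ in \eqref{eq:energy}. Observe that $\nu_{ij}=\nu_{ji}=\nu_iP_{ij}$. Jensen's inequality, this symmetry, and \eqref{eq:token} with $u=Wm_i$ give
\begin{align*}
E(Y)-E(Y^+)&=\log\sum_{i,j}\nu_{ij}e^{\delta_{ij}}\ \ge\ \sum_{i,j}\nu_{ij}\delta_{ij}\\
&=2\sum_i\nu_i\big[\Delta_i^\top Wm_i-g_i(y_i^+)+g_i(y_i)\big]+\sum_{i,j}\nu_{ij}\Delta_i^\top W\Delta_j\\
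&\ge\sum_i\nu_i\Delta_i^\top S\Delta_i+\sum_{i,j}\nu_{ij}\Delta_i^\top W\Delta_j .
\end{align*}
In case (a), write the last line as
\[
\frac14\sum_{i,j}\nu_{ij}\Big[(\Delta_i+\Delta_j)^\top(S+W)(\Delta_i+\Delta_j)+(\Delta_i-\Delta_j)^\top(S-W)(\Delta_i-\Delta_j)\Big].
\]
Replacing $S\pm W$ by $M$ bounds this below by $\sum_i\nu_i\Delta_i^\top M\Delta_i$.

In case (b), the Schur product theorem shows that $(e^{y_i^\top Wy_j})$, and hence $(\nu_{ij})$, is positive semidefinite. So is $(\Delta_i^\top W\Delta_j)$. The double sum is the trace inner product of these two matrices, so it is nonnegative. \qed

\subsection{The Proof of Theorem \ref{thm:heads}}

First hold the functions $f_h$ fixed and replace $y_i$ by $y_i^+$ in $\sum_ie^{-g_i(y_i)}\prod_hf_h(y_i)$. Each $\log f_h$ is convex, with gradient $W_hm_i^h$ at $y_i$. By \eqref{eq:token} with $u=\sum_hW_hm_i^h$, term $i$ is multiplied by at least $\exp(\frac12\Delta_i^\top S\Delta_i)$. By Jensen's inequality, twice the logarithm of the sum increases by at least $\sum_i\nu_i\Delta_i^\top S\Delta_i$.

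Next replace $f_h$ by $f_h^+$, for $h=1,\dots,H$ in turn. Both are unit vectors in the reproducing kernel Hilbert space of $k_h(x,y)=e^{x^\top W_hy}$. Just before replacement $h$, the sum equals
\[
\sum_j\beta_j^{h+}f_h(y_j^+)=\Big\langle f_h,\ \sum_j\beta_j^{h+}k_h(\cdot,y_j^+)\Big\rangle .
\]
Since $f_h^+$ is the normalization of the second argument, the Cauchy--Schwarz inequality shows that the replacement does not decrease the sum. After all replacements, the sum is the one defining $E_H(Y^+,\beta^+)$. \qed

\section{Proofs of Section \ref{sec:classify} Results}

\subsection{The Proof of Theorem \ref{thm:converge}}

Here $V=DW$ is self-adjoint for $\|\cdot\|_D$. So its operator norm in that norm is $\rho$, and $\pm W\preceq\rho D^{-1}$. In \eqref{eq:general}, take $\psi=\|y\|_D^2/(2\alpha)$ on the orthant and $+\infty$ elsewhere, so that $F(x)=\ReLU(\alpha Dx)$. Take also
\[
Q=\tfrac1\alpha D^{-1},\qquad R=\tfrac{1-\alpha}{\alpha}D^{-1},\qquad c_i=D^{-1}b_i .
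\]
Then $g(\cdot,b_i)-g_i$ is a constant $a_i$ on the orthant. With $A_{ij}=e^{-a_i-a_j}$, we recover the layer \eqref{eq:layer} and the stated $E$. Theorem~\ref{thm:descent}(a) with $M=\eta D^{-1}$ gives the descent inequality.

The ReLU does not increase $\|\cdot\|_D$. If all $\|y_j\|_D\le r$, then
\[
\|y_i^+\|_D\le(1-\alpha)r+\alpha\big(\rho r+(1-\rho)r\big)=r,
\]
so this bound holds along the whole pass. Apart from the constant $-g_0(b_i)-g_0(b_j)$, each exponent in $E$ then lies in $[-5r^2,r^2]$. Thus $E$ drops by at most $6r^2$ in total, and summing the descent inequality gives the stated bound.

Finally, $\nabla_{y_i}E=2\nu_iD^{-1}(y_i-b_i-Vm_i)$, which proves \eqref{eq:pgd}. Normal cones of the orthant are invariant under positive diagonal scaling. Hence $-\frac{2\nu_i}{\alpha}D^{-1}\Delta_i-\nabla_{y_i}E(Y)$ is normal to the orthant at $y_i^+$. The vectors
\[
\nabla_{y_i}E(Y^+)-\nabla_{y_i}E(Y)-\tfrac{2\nu_i}{\alpha}D^{-1}\Delta_i
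\]
therefore form a subgradient at $Y^+$ of $E$ plus the indicator. On bounded sets, $\nabla E$ is Lipschitz and each $\nu_i$ is bounded away from zero. So Proposition~\ref{prop:kl} applies. \qed

\subsection{The Proof of Theorem \ref{thm:main}: Backgrounds and Probes}

Theorem~\ref{thm:converge} shows that (iv) implies (i) and (ii), and each of these implies (iii). From now on we assume (iii) and prove (iv).

Give token $j$ a \emph{mass} $\mu_j\ge0$, replacing $\beta_j$ by the \emph{weight} $w_j=\mu_je^{-g(y_j,b_j)}$. Positive rational masses can be realized in \eqref{eq:layer} by clearing denominators and repeating tokens, because copies with the same state and input remain equal. Thus no system with positive rational masses has a cycle.

Where the arguments of the ReLU are positive, differentiation gives the Jacobian blocks
\begin{equation}\label{eq:jac}
J_{ij}=\mathbf 1_{i=j}\big[(1-\alpha)I+\alpha VC_iW^\top\big]
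+\alpha P_{ij}V\Big[I+(y_j-m_i)\big(W^\top y_i-\nabla_yg(y_j,b_j)\big)^\top\Big],
\end{equation}
where $C_i=\sum_jP_{ij}(y_j-m_i)(y_j-m_i)^\top$.

A \emph{background} is a system with positive masses, together with a fixed point $Z=(z_j)$ in the open orthant whose Jacobian $J_Z$ has spectral radius below one. It defines
\[
N(y)=\sum_jw_je^{y^\top Wz_j},\qquad m(y)=\frac{\sum_jw_je^{y^\top Wz_j}z_j}{N(y)},\qquad K(y)=(1-\alpha)I+\alpha Vm'(y).
\]
A \emph{probe} is an additional token. At mass zero it does not affect any other token, and its attention output is $m(y)$.

We use a large scale parameter $L$. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$ for some $c>0$. Multiplication by a polynomial in $L$ preserves this property.

\begin{lemma}\label{lem:background}
Take a fixed number of points $z_j$ of norm $O(L)$ in the open orthant, with positive weights $w_j$. Suppose each $z_i$ puts all but a negligible part of its attention on a single point. For large $L$, these are the positions and weights of a background.
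\end{lemma}
\begin{proof}
Set $b_j=z_j-Vm(z_j)$ and $\mu_j=w_je^{g(z_j,b_j)}$. Then $Z$ is a fixed point with the required weights. In \eqref{eq:jac}, every $C_i$ and every $P_{ij}(z_j-m_i)$ is negligible, and $\nabla_yg(z_j,b_j)$ is polynomially bounded. So $J_Z$ is negligibly close to $(1-\alpha)I+\alpha\bar P\otimes V$, where $\bar P$ is one of finitely many zero-one stochastic matrices. That matrix has spectral radius at most $1-\alpha+\alpha\rho<1$.
\end{proof}

\subsection{One Probe Ties the Weights}

\begin{lemma}\label{lem:tied}
$V=DW$ for a positive diagonal matrix $D$.
\end{lemma}
\begin{proof}
Suppose row $k$ of $V$ is not a positive multiple of row $k$ of $W$. Both rows are nonzero, so some $v$ satisfies $(Wv)_k>0>(Vv)_k$. Put $\delta=\alpha|(Vv)_k|/(2-\alpha)$. Choose $\bar z$ with $\bar z\pm v$ in the open orthant, and then $t>\delta$ with $t(Wv)_k>(\bar z\pm v)^\top Wv$.

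Take the points $z_\pm=L(\bar z\pm v)$ with weights $w_\pm=\exp(\mp L^2t(Wv)_k)$. By the choice of $t$, both put negligible attention on $z_+$. They form a background by Lemma~\ref{lem:background}.

Add a probe of mass zero at $y=L(t+x)e_k$, where $x\in\R$. Its attention output is
\[
m(y)=L\big(\bar z+v\tanh(L^2(Wv)_kx)\big).
\]
Let coordinate $k$ of its input be $L(t-(V\bar z)_k)$. Make the other coordinates so negative that the corresponding ReLU arguments are negative for every $x$. As long as coordinate $k$ stays positive, the probe follows the odd map
\[
x^+=(1-\alpha)x-(2-\alpha)\,\delta\tanh\big(L^2(Wv)_kx\big).
\]
For large $L$, the equation $x=\delta\tanh(L^2(Wv)_kx)$ has a root $x_L\in(0,\delta)$ with $x_L\to\delta$. The map exchanges $x_L$ and $-x_L$, and its derivative at both points tends to $1-\alpha$.

No ReLU argument vanishes on this orbit. The Jacobian of two layers of the whole system is block triangular. One diagonal block is $J_Z^2$. The other vanishes outside row $k$, and its $(k,k)$ entry tends to $(1-\alpha)^2<1$. So for large $L$ the number $1$ is not an eigenvalue. By the implicit function theorem, the cycle persists for all nearby masses, including positive rational ones. This contradicts (iii).
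\end{proof}

\subsection{Two Probes Must Influence Each Other with the Same Sign}

Fix a background. Call a point $y$ of the open orthant \emph{critical} if $1$ is a simple eigenvalue of $K(y)$, this eigenvalue has nonzero gradient in $y$, and all other eigenvalues lie in the open unit disc.

Let $y_1,y_2$ be critical. For $a\in\{1,2\}$, let $l_a,r_a$ be left and right eigenvectors of $K(y_a)$ for the eigenvalue $1$, with $l_a^\top r_a=1$. A probe of mass zero with input $b_a=y_a-Vm(y_a)$ is at rest at $y_a$. Define the polynomial map $\gamma(y,m)=(\nabla_yg)(y,y-Vm)$, and put
\[
\omega_a(x)=\frac{e^{x^\top Wy_a-g(y_a,b_a)}}{N(x)},\qquad
\Gamma_a(x)=\alpha\,\omega_a(x)\,V\Big[I+(y_a-m(x))\big(W^\top x-\gamma(y_a,m(y_a))\big)^\top\Big].
\]
By \eqref{eq:jac}, when probe $a$ has mass $\varepsilon$, its Jacobian block in the row of another token at $x$ is $\varepsilon\Gamma_a(x)$ to first order. Let $\Gamma_a(Z)$ be the column of blocks $\Gamma_a(z_j)$, and let $J_{aZ}$ be the derivative of the update of probe $a$ with respect to $Z$. The total influence of probe 2 on probe 1 is
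\begin{equation}\label{eq:kappa}
\kappa_{12}=l_1^\top\big[\Gamma_2(y_1)+J_{1Z}(I-J_Z)^{-1}\Gamma_2(Z)\big]r_2 .
\end{equation}
Define $\kappa_{21}$ by exchanging the indices.

\begin{lemma}\label{lem:sign}
$\kappa_{12}\kappa_{21}\ge0$.
\end{lemma}
\begin{proof}
Suppose the product is negative. Under a small change of the background masses, $Z$ persists because $I-J_Z$ is invertible. Nearby critical points persist because the eigenvalues have nonzero gradient, and the product stays negative. So we may assume that the background masses are rational.

Give each probe mass $\varepsilon$, and prescribe positions $y_a'$ near $y_a$. We solve for the background positions and the two probe inputs so that the whole system is at rest. The probe equations are $b_a=y_a'-Vm_a$. At $\varepsilon=0$ the derivative of this system in the unknowns is block triangular, with diagonal blocks $I-J_Z$, $I$, $I$. So the solution is smooth in $(y_1',y_2',\varepsilon)$, and so is the Jacobian $J$ of the layer at this fixed point.

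Choose $v_a$ with $l_a^\top(\partial_{v_a}K)(y_a)\,r_a=1$, which criticality allows. Set $y_a'=y_a+\varepsilon s_av_a$, for $s=(s_1,s_2)$ in a bounded set. At $\varepsilon=0$,
\[
J=J_0=\begin{pmatrix}J_Z&0&0\\J_{1Z}&K(y_1)&0\\J_{2Z}&0&K(y_2)\end{pmatrix}.
\]
This matrix has a semisimple double eigenvalue $1$, and its other eigenvalues lie in the open unit disc. Matrices of right and left eigenvectors, with $\mathsf L\mathsf R=I$, are
\[
\mathsf R=\begin{pmatrix}0&0\\r_1&0\\0&r_2\end{pmatrix},\qquad
\mathsf L=\begin{pmatrix}l_1^\top J_{1Z}(I-J_Z)^{-1}&l_1^\top&0\\l_2^\top J_{2Z}(I-J_Z)^{-1}&0&l_2^\top\end{pmatrix}.
\]
For small $\varepsilon$, the spectral subspace of $J$ for the two eigenvalues near $1$ has a smooth basis $\tilde{\mathsf R}$, with $\mathsf L\tilde{\mathsf R}=I$ and $\tilde{\mathsf R}=\mathsf R$ at $\varepsilon=0$. In this basis $J$ acts by
\[
\mathsf LJ\tilde{\mathsf R}=I+\mathsf L(J-J_0)\tilde{\mathsf R}=I+\varepsilon\,\mathsf M(s,\varepsilon),
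\]
where $\mathsf M$ is smooth and $\mathsf M(s,0)=\mathsf L\,(\partial_\varepsilon J)|_{\varepsilon=0}\,\mathsf R$. Only the probe columns of $\partial_\varepsilon J$ contribute. In column $a$, the off-diagonal blocks are given by $\Gamma_a$, and the diagonal block is $s_a(\partial_{v_a}K)(y_a)$ plus a constant. Hence, for constants $t_1,t_2$,
\[
\mathsf M(s,0)=\begin{pmatrix}s_1+t_1&\kappa_{12}\\\kappa_{21}&s_2+t_2\end{pmatrix}.
\]

Write the diagonal entries as $u\pm v$, and put $\kappa=\sqrt{-\kappa_{12}\kappa_{21}}$. For $|v|<\kappa$, one eigenvalue is $\lambda=u+\mathrm i\sqrt{\kappa^2-v^2}$. At $u=0$, $v=3\kappa/5$, it equals $\mathrm i\vartheta$ with $\vartheta=4\kappa/5$, and $s\mapsto\lambda$ has invertible derivative.

For small rational $\varepsilon>0$, let $q=\lceil2\pi/(\varepsilon\vartheta)\rceil$. Then $(e^{2\pi\mathrm i/q}-1)/\varepsilon\to\mathrm i\vartheta$ as $\varepsilon\to0$. By the implicit function theorem, there is an $s$ at which the eigenvalue $1+\varepsilon\lambda(s,\varepsilon)$ of $J$ equals $e^{2\pi\mathrm i/q}$ and has invertible derivative in $s$. Fix this $\varepsilon$. Varying $s$ changes only the probe inputs, and the layer is smooth near the fixed point. Lemma~\ref{lem:resonance} gives a cycle with positive rational masses, a contradiction.
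\end{proof}

\subsection{From Signs to a Polynomial Identity}

For $\theta=(y_1,y_2,m_1,m_2)\in\R^{4d}$, define the matrix polynomial
\[
G_{12}(\theta)=W+W(y_2-m_1)\big(W^\top y_1-\gamma(y_2,m_2)\big)^\top ,
\]
and define $G_{21}$ by exchanging the indices.

\begin{lemma}\label{lem:identity}
$G_{12}(\theta)$ and $G_{21}(\theta)^\top$ are linearly dependent for every $\theta\in\R^{4d}$.
\end{lemma}

\begin{proof}
We build backgrounds for which the second term of \eqref{eq:kappa} can be ignored and the eigenvectors can be chosen freely.

\medskip\noindent\emph{Step 1: the geometry.}
We seek points $\bar y_1,\bar y_2,\bar z_1,\dots,\bar z_{2d+2}$ in the open orthant and numbers $\tau_j$. The indices $j\ge3$ are called \emph{sinks}. With $\ell_j(x)=x^\top W\bar z_j+\tau_j$ and $\Lambda=\max_j\ell_j$, we require:
\begin{itemize}
\item[(S1)] At $\bar y_a$, the unique maximizing index is $a$.
\item[(S2)] At every $\bar z_j$, the maximizing index is unique and is a sink.
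\item[(S3)] $\Lambda(\bar z_j)-\bar z_j^\top W\bar y_{a'}>\Lambda(\bar y_a)-\bar y_a^\top W\bar y_{a'}$ for all $j$, whenever $\{a,a'\}=\{1,2\}$.
\end{itemize}
Translating all points by a vector $c$, and subtracting $c^\top W\bar z_j$ from $\tau_j$, preserves these conditions. So we may ignore positivity.

Take $\bar z_1=e_1/2$, $\bar z_2=-e_1/2$ and $\tau_1=\tau_2=0$, with sinks $\pm e_1,\dots,\pm e_d$. For $x\neq0$, the largest value of $x^\top W\bar z_j$ over the sinks is $\|W^\top x\|_\infty>0$, while $j=1,2$ give at most half of this. Choose the sink offsets $\tau_j$ negative, small and generic. Then (S2) holds, and $\Lambda(\bar z_j)>0=\Lambda(0)$. Now let $\bar y_1=-\bar y_2$ be a small positive multiple of $We_1$. Then $\ell_a(\bar y_a)>0$ and all other scores at $\bar y_a$ are negative, which gives (S1). Condition (S3) holds by continuity.

After translating, fix the sinks and all $\tau_j$. The conditions are strict, so they hold for all $\bar\theta=(\bar y_1,\bar y_2,\bar z_1,\bar z_2)$ in a nonempty open set $\mathcal U$. Fix $\bar\theta\in\mathcal U$.

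\medskip\noindent\emph{Step 2: the background.}
Let $\|p_1\|_D=\|p_2\|_D=1$, with $D$ from Lemma~\ref{lem:tied}. All estimates below are uniform in $p_1,p_2$. Put $k_a=V^{-1}p_a$, so that $Wk_a=D^{-1}p_a$.

Place each sink at $L\bar z_j$, with weight $e^{L^2\tau_j}$. Let $\xi$ be a random variable equal to $2$ with probability $1/5$ and to $-1/2$ with probability $4/5$. Its first three moments are $0$, $1$ and $3/2$. For $a=1,2$ and each value $x$ of $\xi$, place a point at
\[
L\bar z_a+xk_a,\qquad\text{with weight}\quad \Pr(\xi=x)\exp\big(L^2\tau_a-Lx\,\bar y_a^\top Wk_a\big).
\]
For a query $L\bar x+O(1)$, each point with index $j$ contributes $\exp(L^2\ell_j(\bar x)+O(L))$ to $N$. By (S2) and Lemma~\ref{lem:background}, these points form a background for large $L$.

\medskip\noindent\emph{Step 3: critical points.}
Consider $y=L\bar y_a+sp_a$ with $|s|\le1$. By (S1), its attention outside the pair with index $a$ is negligible. Within the pair, it is the law of $\xi$ tilted by $e^{s\xi}$, because $p_a^\top Wk_a=1$. Let $\chi(s)>0$ be the variance of this tilted law. Then $\chi(0)=1$ and $\chi'(0)=3/2$.

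The map $m$ and its first two derivatives are polynomials in the first three moments of the attention distribution, whose atoms have norm $O(L)$. Therefore
\[
K(y)=(1-\alpha)I+\alpha\chi(s)\,p_ap_a^\top D^{-1},
\]
up to an error that is negligible together with its derivative in $s$. The displayed matrix has the simple eigenvalue $1-\alpha+\alpha\chi(s)$, and its other eigenvalues equal $1-\alpha$. So for some negligible $s$, the point $y_a=L\bar y_a+sp_a$ is critical. Up to negligible errors, we have
\[
y_a=L\bar y_a,\qquad m(y_a)=L\bar z_a,\qquad r_a=p_a,\qquad l_a=D^{-1}p_a .
\]

\medskip\noindent\emph{Step 4: the influences.}
For a background point $z$ with index $j$,
\[
\log\frac{\omega_2(z)}{\omega_2(y_1)}=L^2\big[\bar z_j^\top W\bar y_2-\Lambda(\bar z_j)-\bar y_1^\top W\bar y_2+\Lambda(\bar y_1)\big]+O(L).
\]
By (S3), this ratio is negligible. The matrix $(I-J_Z)^{-1}$ is bounded, by the proof of Lemma~\ref{lem:background}. The matrices $J_{1Z}$ and $\Gamma_2(z)/\omega_2(z)$ are polynomially bounded in $L$. Since $D^{-1}V=W$, equation \eqref{eq:kappa} becomes
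\[
\kappa_{12}=\alpha\,\omega_2(y_1)\big[p_1^\top G_{12}(L\bar\theta)p_2+\text{negligible}\big].
\]
The same holds with the indices exchanged. By Lemma~\ref{lem:sign}, the negative part of
\[
\varphi(L)=\min_{\|p_1\|_D=\|p_2\|_D=1}\big(p_1^\top G_{12}(L\bar\theta)p_2\big)\big(p_1^\top G_{21}(L\bar\theta)^\top p_2\big)
\]
is negligible.

\medskip\noindent\emph{Step 5: removing the error.}
By Proposition~\ref{prop:sa}, $\varphi$ is semialgebraic and eventually has constant sign. If it were eventually negative, $1/\varphi$ would be polynomially bounded, contradicting Step 4. So $\varphi(L)\ge0$ for all large $L$. By Lemma~\ref{lem:bilinear}, the two matrices are linearly dependent at $L\bar\theta$ for all large $L$.

Linear dependence is the vanishing of all $2\times2$ minors of the two matrices viewed as vectors. These minors are polynomials in $\theta$. They vanish at $L\bar\theta$ for all large $L$, hence for $L=1$. So they vanish on the open set $\mathcal U$, and hence everywhere.
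\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

We apply Lemma~\ref{lem:identity} three times.

First take $y_1=y_2=m_1=m_2$. Then $G_{12}=G_{21}=W$, so $W$ and $W^\top$ are linearly dependent. Hence $W^\top=\pm W$.

Next take $y_1=y$ and $y_2=m_1=m_2=z\ne y$. Then
\[
G_{12}=W,\qquad G_{21}=W+W(y-z)\big(W^\top z-\gamma(y,z)\big)^\top .
\]
The last term must be a multiple of $W$. It has rank at most one, while $W$ has rank $d\ge2$, so it is zero. Thus $\gamma(y,z)=W^\top z$ for $y\ne z$, and by continuity for all $y,z$.

Finally, substituting this expression for $\gamma$ and using $W^\top=\pm W$ gives
\[
G_{12}=W+\Xi,\qquad G_{21}^\top=W^\top+\Xi,\qquad \Xi=W(y_2-m_1)(y_1-m_2)^\top W .
\]
Choose $\theta$ so that $\Xi$ has rank one. Then $W$ and $\Xi$ are linearly independent, and so are $W+\Xi$ and $-W+\Xi$. This excludes $W^\top=-W$.

Therefore $W_a=W$ is symmetric and $W_f=V^\top=W_aD$. For any $y$ and $b$, put $z=V^{-1}(y-b)$. Then
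\[
\nabla_yg(y,b)=\gamma(y,z)=WV^{-1}(y-b)=D^{-1}(y-b).
\]
Integrating in $y$ gives $g(y,b)=\frac12\|y-b\|_D^2+g_0(b)$, so the layer is matched. \qed

\end{document}
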